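# How Many Moment Conditions Does a Robust Laplace Type Estimator Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernozhukov and Hong (2003) suggested that a GMM criterion for median regression with bounded instruments has breakdown properties similar to those of regression depth, whose breakdown point is 1/3 in every dimension. This paper determines how robust such criteria can be made. The setting is the Gaussian linear model with $d$ regressors and $k$ moment functions that are bounded, odd in the residual, and fixed in advance. Contamination with odds above $(1+o(1))(2/\pi)^{3/2}(4+\log k)/\sqrt d$ can always create exact roots of the moment equations arbitrarily far from the truth. Sign moments attain this bound, including the constant, when $\log d\ll\log k\ll\sqrt d$. For larger $k$, their optimum is given by an extremal problem for band-limited functions. Hence $\exp(\Theta(\sqrt d))$ moment conditions are necessary and sufficient for the equations to have a fixed breakdown point in $(0,1/2)$. For overidentified sign moments the bound also applies to the Laplace type estimator, which attains its order with suitable instruments once $k\ge d^4$.

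## 1 Introduction

The Laplace type estimators (LTE) of Chernozhukov and Hong (2003), henceforth CH, make it possible to work with discontinuous criterion functions without maximizing them. One of the proposed uses is robust regression. In their Example 3, CH interact residual signs with bounded instruments and remark that the resulting criterion appears to have breakdown properties similar to those of regression depth (Rousseeuw and Hubert, 1999). The deepest regression is hard to compute, but it tolerates one third of outliers in any dimension (Van Aelst and Rousseeuw, 2000). A small GMM problem with the same property would be very useful.

This paper shows that no such problem exists within a broad class, and finds the size of the smallest one that does. We study the Gaussian linear model with $d$ regressors. We allow any $k$ bounded moment functions that are odd in the residual and chosen before the data are seen. We say that the moment equations break down when contamination can give them exact roots arbitrarily far from the truth. Such a root maximizes every GMM or generalized empirical likelihood (GEL) criterion, so no weighting scheme can exclude it.

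The instruments suggested by CH, with cut points at the population medians, have breakdown point $1/3$ for $d=1$, $1/5$ for $d=2$, and about $1/(\pi\sqrt d)$ for large $d$. Adding moment conditions helps, but only logarithmically. When $\log d\ll\log k\ll\sqrt d$, the best possible breakdown point is

$$
(1+o(1))\left(\frac2\pi\right)^{3/2}\frac{\log k}{\sqrt d}.
$$

Thus polynomially many moment conditions never give a breakdown point bounded away from zero. On the other hand, $\exp(O(\sqrt d))$ of them do, far fewer than the $\exp(\Theta(d))$ directions needed to discretize regression depth on a net.

These limits carry over to the LTE. For overidentified sign moments, contamination above the breakdown point can make the moment conditions hold exactly at a single, arbitrarily wrong value, where the quasi-posterior then concentrates. With suitable instruments, the criterion of CH withstands half of the optimal contamination level in the range displayed above. It withstands any fixed fraction below $1/4$ with $\exp(O(\sqrt d))$ instruments.

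Section 2 gives the definitions and reviews the literature. Section 3 states the upper bound and shows that it is sharp. Section 4 applies the results to the LTE, and Section 5 concludes. The proofs are in the appendix.

**Notation.** $S$ is the unit sphere in $\mathbb R^d$ and $|\cdot|$ is the Euclidean norm. $N$ is a standard normal variable with distribution function $\Phi$. We put $h=2\Phi-1$, so that $|h(s)|\le\min(1,|s|)$. For $t>0$ we write $\bar t=t/\sqrt{1+t^2}$, so that $\min(1,t)\le\sqrt2\,\bar t$. Logarithms are natural, and $c,C$ are positive absolute constants.

## 2 Breakdown of Moment Equations: Definition and Motivation

### 2.1 Motivation

Let $(Y_i,X_i)$, $i\le n$, be i.i.d., and let $z:\mathbb R^d\to\mathbb R^k$ be a vector of instruments. At the median, the criterion in Example 3 of CH is

$$
L_n(\theta)=-\frac n2\,g_n(\theta)'\Big[\frac1n\sum_{i=1}^n z(X_i)z(X_i)'\Big]^{-1}g_n(\theta),\qquad
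g_n(\theta)=\frac1n\sum_{i=1}^n\operatorname{sign}(Y_i-X_i'\theta)\,z(X_i). \tag{2.1}
$$

The sign assigned to a zero residual plays no role in our results on (2.1). The quasi-posterior $\Pi_n$ has density proportional to $e^{L_n(\theta)}\pi(\theta)$ on a parameter space $\Theta$, and the LTE is its mean or one of its quantiles.

**Example (Median-Split Instruments).** CH take $k=d$ and let $z_j(x)$ indicate that $x_j$ lies below its median. Regression depth compares the residual signs with every half-space of regressor values. Criterion (2.1) compares them only with the linear span of the instruments. The question is how large that span must be.

### 2.2 Formal Definitions

Let $P$ be the law of the clean data and $\theta_0$ the true parameter. For $0<\varepsilon<1$, put

$$
\mathcal Q_\varepsilon=\{(1-\varepsilon)P+\varepsilon H:\ H\text{ a probability measure}\},\qquad r=\frac{\varepsilon}{1-\varepsilon}.
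$$

We call $r$ the contamination odds. A *score* is a map $\psi:\mathbb R\times\mathbb R^d\to\mathbb R^k$. Its moment function under $Q$ is

$$
g_Q(\theta)=E_Q\,\psi(Y-X'\theta,X).
$$

A *sign score* has the form $\psi(v,x)=\operatorname{sign}(v)z(x)$, and we identify it with $z$.

**Definition 1.** The maximal bias and the breakdown point of the moment equations are

$$
B(\varepsilon,\psi)=\sup\{|\theta-\theta_0|:\ g_Q(\theta)=0\text{ for some }Q\in\mathcal Q_\varepsilon\},\qquad
\varepsilon^*(\psi)=\inf\{\varepsilon: B(\varepsilon,\psi)=\infty\}.
$$

Population GMM and GEL criteria are nonpositive and vanish at every root of $g_Q$. This remains true when the weighting matrix depends on $Q$ and $\theta$. Above $\varepsilon^*(\psi)$, therefore, all of these criteria can have arbitrarily distant global maximizers.

**Definition 2.** The breakdown point $\varepsilon_L(z)$ of the quasi-posterior based on (2.1) is the supremum of those $\varepsilon$ for which there is a finite $R$ such that

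$$
\Pi_n\{|\theta-\theta_0|>R\}\to0\quad\text{almost surely as }n\to\infty .
$$

This is required for every $Q\in\mathcal Q_\varepsilon$, every compact convex $\Theta$ with $\theta_0$ in its interior, and every positive continuous prior density on $\Theta$. The supremum of the empty set is zero.

### 2.3 Related Literature

The closest results concern generalized M-estimators, which correspond to $k=d$. Their breakdown point tends to zero with $d$, and the best attainable order is $d^{-1/2}$; see Maronna, Bustos and Yohai (1979), Martin, Yohai and Zamar (1989), and Maronna and Yohai (1991). The failure of the median-split instruments is in line with this work, and the convex-hull reasoning in our Lemma 1 is in its spirit. That work does not cover overidentified systems.

He and Simpson (1993) show that locally linear estimators have contamination sensitivity of order at least $\sqrt d$, whereas regression depth has dimension-free bias (Gao, 2020). Their bound concerns infinitesimal contamination and does not restrict the breakdown point. The robustness theory for overidentified models in Ronchetti and Trojani (2001) and Kitamura, Otsu and Evdokimov (2013) is also local. Čížek and Čížková (2026) study breakdown points of treatment effect estimators based on bounded scores. We know of no earlier result giving the attainable breakdown point as a function of both $k$ and $d$.

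Several tools are borrowed from other fields. Averaging a low-rank kernel over a symmetry group and bounding the resulting coefficients by its trace norm is the method of Razborov (2003). The exponent $\sqrt d$ is familiar from quantum communication complexity, where that method originated. Our construction combines the tensor embedding of Krivine (1979) with rank reduction by random projection, as in Lee and Shraibman (2009). To obtain matching constants, we use the same conformal map of the disc onto a strip in both the bound and the construction.

## 3 Properties in Large Dimensions

### 3.1 Assumptions

**Assumption 1 (Central Model).** Under $P$, $Y=X'\theta_0+U$, where $X\sim\mathcal N(0,I_d)$ and $U\sim\mathcal N(0,1)$ are independent.

**Assumption 2 (Score).** The score $\psi$ is a fixed bounded Borel function with $k$ linearly independent components, and $\psi(-v,x)=-\psi(v,x)$.

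### 3.2 Discussion of Assumptions

The Gaussian model is the usual benchmark for breakdown calculations. The upper bounds on $\varepsilon^*$ remain valid if an intercept is added, since the distant roots are obtained by moving only the slopes.

Oddness is what makes a moment condition valid for every design and every conditionally symmetric error. It covers sign, Huber and redescending scores with arbitrary leverage weights. A data-dependent weighting matrix can select linear combinations of the $k$ components, and this is covered. Procedures that build new moment functions from the data, or that filter the sample as in Rohatgi and Syrgkanis (2022), are not covered.

The breakdown point is determined by a norm on $\mathbb R^k$. Define

$$
A_\psi=\Big\{a:\sup_{v,x}|a'\psi(v,x)|\le1\Big\},\qquad
\|w\|_\psi=\max_{a\in A_\psi}a'w,\qquad
\beta(\psi)=\liminf_{|\theta|\to\infty}\|g_P(\theta)\|_\psi .
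$$

**Lemma 1.** *Under Assumptions 1–2, $\theta$ is a root of $g_Q$ for some $Q\in\mathcal Q_\varepsilon$ if $\|g_P(\theta)\|_\psi<r$, and only if $\|g_P(\theta)\|_\psi\le r$. Hence $\varepsilon^*=\beta/(1+\beta)$. For a sign score,*

$$
\beta(z)=\inf_{u\in S}\ \max_{a\in A_z}E[\operatorname{sign}(X'u)\,a'z(X)]. \tag{3.1}
$$

### 3.3 An Upper Bound for All Odd Scores

Put

$$
\kappa=\Big(\frac2\pi\Big)^{3/2}\frac{4+\log k}{\sqrt d},\qquad \sigma=\frac{2\log k}{\pi\sqrt d}.
$$

**Theorem 1 (Limit to Robustness).** *There is a sequence $\nu_d\to0$, depending only on $d$, with the following property. Under Assumptions 1–2, for every $t>0$ and for $u$ uniformly distributed on $S$,*

$$
E_u\|g_P(\theta_0+tu)\|_\psi\le(1+\nu_d)\,\kappa\,\frac{t}{\sqrt{1+t^2}} .
$$

*Consequently $\beta(\psi)\le(1+\nu_d)\kappa$. With $r_1=r/((1+\nu_d)\kappa)$, the maximal bias is at least $r_1/\sqrt{1-r_1^2}$ if $r_1<1$, and is infinite otherwise.*

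In particular, the maximal bias is always at least a constant times $\varepsilon\sqrt d/\log(ek)$.

### 3.4 Attainability

Let $\mathcal B_\sigma$ be the class of entire functions of exponential type at most $\sigma$ that map the real line into $[-1,1]$. Define

$$
b(\sigma)=\sup_{\varphi\in\mathcal B_\sigma}E[\operatorname{sign}(N)\varphi(N)].
$$

The appendix shows that $b$ is continuous and nondecreasing, that $b(\sigma)\sim\sqrt{2/\pi}\,\sigma$ as $\sigma\to0$, and that $b(\sigma)\to1$ as $\sigma\to\infty$. Let $\beta^*(d,k)$ be the supremum of $\beta(z)$ over all vectors of at most $k$ bounded instruments.

**Theorem 2 (Optimal Instruments).** *Suppose Assumption 1 holds.*

**i.** *There is an absolute constant $d_0$ such that $\beta^*(d,k)\ge c\min(1,\sigma)$ whenever $d\ge d_0$ and $k\ge d^4$.*

**ii.** *If $d\to\infty$ and $\log k/\log d\to\infty$, then $\beta^*(d,k)/b(\sigma)\to1$.*

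**iii.** *If in addition $\sigma\to0$, there are at most $k$ instruments for which*

$$
\|g_P(\theta_0+tu)\|_z\ge(1-o(1))\,\kappa\,\frac t{\sqrt{1+t^2}}\quad\text{uniformly in }t>0,\ u\in S .
$$

Part iii shows that, in its range, the inequality of Theorem 1 is sharp at every distance $t$. No odd score then improves on sign scores to first order. Theorem 1 and part ii also show that, for fixed $\varepsilon\in(0,1/2)$, the smallest $k$ permitting $\varepsilon^*\ge\varepsilon$ satisfies $\log k\asymp\sqrt d$.

For $d\le k<d^4$, the instruments $x/|x|$ give $\beta\sim\sqrt{2/(\pi d)}$ by (3.1). In that range we determine the optimum only up to a factor of order $\log d$.

## 4 Applications to Laplace Type Estimation

A distant root need not attract the quasi-posterior if there is another root near the truth. The next result shows that, under overidentification, the contamination can remove all other roots. As in CH, $n\to\infty$ with $d$ and $k$ fixed. Limits in $d$ are taken afterwards.

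**Theorem 3 (Breakdown of the Quasi-Posterior).** *Suppose Assumption 1 holds. Consider criterion (2.1) with bounded instruments and nonsingular $E_P[z(X)z(X)']$.*

**i.** *Let $k>d$ and $\varepsilon>\varepsilon^*(z)$. There are points $\theta_1$ arbitrarily far from $\theta_0$, and corresponding laws $Q\in\mathcal Q_\varepsilon$, such that $g_Q$ is smooth, $\theta_1$ is its only root in $\mathbb R^d$, and its Jacobian at $\theta_1$ has rank $d$. If $\theta_1$ is interior to $\Theta$, then $\Pi_n$ converges weakly to the point mass at $\theta_1$, almost surely. Hence $\varepsilon_L(z)\le\varepsilon^*(z)$.*

**ii.** *If $d\ge d_0$ and $k\ge d^4$, some choice of at most $k$ instruments has $\varepsilon_L\ge c\min(1,\sigma)$. If $d\to\infty$ and $\log k/\log d\to\infty$, some choice has*

$$
\frac{\varepsilon_L}{1-\varepsilon_L}\ge(1-o(1))\,\frac{b(\sigma)^2}{2b(\sigma)+\min(1,\sigma^2)} .
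$$

In part i the contaminated data satisfy a correctly specified, identified moment model with the wrong parameter. A test of the overidentifying restrictions has nothing to detect. In part ii the right side is asymptotic to $b(\sigma)/2$ as $\sigma\to0$. It tends to $1/3$ as $\sigma\to\infty$, which corresponds to $\varepsilon_L=1/4$.

**Example Continued.** The median-split instruments are just identified, and can be analyzed directly.

**Proposition 1 (Median-Split Instruments).** *Under Assumption 1, let $z_j(x)=1(x_j<0)$ for $j\le d$. Then*

$$
\varepsilon_L(z)\le\varepsilon^*(z)=\frac{\arcsin(d^{-1/2})}{\pi+\arcsin(d^{-1/2})}.
$$

The right side equals $1/3$, $1/5$ and $1/7$ for $d=1,2,4$, and is about $0.031$ for $d=100$. If the cut points are sample medians, as in CH, the same upper bound on $\varepsilon_L$ holds with the odds doubled.

## 5 Conclusion

In the Gaussian linear model, the robustness of prespecified odd moment conditions is governed by the ratio $\log k/\sqrt d$. The analogy with regression depth is restored only with $\exp(\Theta(\sqrt d))$ of them. For the moment equations we have found the exact asymptotics when $k$ grows faster than every power of $d$. For the overidentified quasi-posterior we have found the exact order when $k\ge d^4$. Its leading constant remains open, with a gap of a factor of two when $\log d\ll\log k\ll\sqrt d$.

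## A Appendix of Proofs

Write $X=\rho\xi$, where $\rho=|X|$ and $\xi$ is uniform on $S$ and independent of $\rho$. Put $T=\xi'u$. Then $\rho T$ is standard normal, whether $u\in S$ is fixed or independently uniform.

### A.1 Proof of Lemma 1

The range of $\psi$ is symmetric. By the bipolar theorem, the closed unit ball of $\|\cdot\|_\psi$ is its closed convex hull. The open unit ball therefore lies in the convex hull itself.

The equation $g_Q(\theta)=0$ says that $E_H\psi(Y-X'\theta,X)=-g_P(\theta)/r$. The left side always lies in the closed ball. By the choice of $H$, it can be any finite convex combination of values of $\psi$. This proves the first claim and the formula for $\varepsilon^*$.

For a sign score, $g_P(\theta_0-tu)=E[h(tX'u)z(X)]$. This is within

$$
e(t):=E|h(tN)-\operatorname{sign}N|
$$

of $E[\operatorname{sign}(X'u)z(X)]$ in the norm $\|\cdot\|_z$. Since $e(t)\downarrow0$ as $t\to\infty$, (3.1) follows. ∎

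### A.2 Two Analytic Lemmas

The first lemma adapts the classical residue proof of Bernstein's inequality to a strip.

**Lemma 2.** *Let $G$ be analytic on $|\operatorname{Im}\zeta|<\pi/4$. Suppose $|G|\le M$ there and $|G|\le M_0$ on $\mathbb R$, where $M,M_0\ge1$. Then $|G'(x)|\le(4/\pi)M_0(2+\log M)$ for real $x$.*

*Proof.* Fix $\lambda>0$ and $0<a<\pi/4$. Integrate $G(x+\zeta)/(\zeta^2\cos\lambda\zeta)$ around the rectangle with corners $\pm m\pi/\lambda\pm ia$, and let the integer $m$ tend to infinity.

The residue at zero is $G'(x)$. The other poles are $\zeta_j=(j+\frac12)\pi/\lambda$, $j\in\mathbb Z$. The moduli of their residues sum to at most $M_0\sum_j(\lambda\zeta_j^2)^{-1}=M_0\lambda$. On the vertical sides $|\cos\lambda\zeta|\ge1$, so these sides contribute nothing in the limit. On the horizontal sides $|\cos\lambda\zeta|\ge\sinh\lambda a$. Hence

$$
|G'(x)|\le M_0\lambda+\frac{M}{a\sinh\lambda a}.
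$$

Choose $\lambda$ with $\sinh\lambda a=M$, so that $\lambda a\le1+\log M$. Then let $a\uparrow\pi/4$. ∎

Put

$$
\eta=d^{-1/6},\qquad R_0=1-2\eta,\qquad \delta=4\exp(-d^{2/3}/4).
$$

**Lemma 3.** *Let $d$ be large enough that $\eta<1/3$, and let $\log k\le d^{2/3}/2$. Let $F(x,u)=a(u)'v(x)$, where $a,v:S\to\mathbb R^k$ are bounded Borel maps, and suppose $|F|\le1$. Let $\xi,u$ be independent and uniform on $S$. Then $E[F(\xi,u)\mid T]=p(T)$ for a continuous $p:[-1,1]\to[-1,1]$. Moreover, there is a function $G$, analytic on $|\operatorname{Im}\zeta|<\pi/4$ and real on $\mathbb R$, such that*

$$
|G|\le\sqrt k,\qquad \sup_{\mathbb R}|G|\le1+\delta,\qquad |p(t)-G(\operatorname{artanh}(t/R_0))|\le\delta\quad\text{for }|t|<R_0 .
$$

*Proof.* We use three standard facts. Let $\ell_j$ be the Gegenbauer polynomial of degree $j$ for $S$, normalized by $\ell_j(1)=1$. Let $W$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$.

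- The Funk–Hecke formula gives $E[v(\xi)a(u)\mid T]=\langle v,a\rangle\ell_j(T)$ for spherical harmonics $v,a$, with $v$ of degree $j$. This vanishes if their degrees differ.
- Laplace's formula is $\ell_j(t)=E(t+i\sqrt{1-t^2}\,W)^j$. For both formulas see Atkinson and Han (2012, Chapter 2).
- A coordinate of a uniform point on the unit sphere of $\mathbb R^m$ exceeds $\eta$ in absolute value with probability at most $2e^{-m\eta^2/2}$ (Ball, 1997, Lemma 2.2).

Take a singular value decomposition $F=\sum_{l\le k}s_l\,v_l\otimes a_l$ in $L^2(S\times S)$. Since $\sum s_l^2=EF^2\le1$, we have $\sum s_l\le\sqrt k$. Let $v_{lj}$ and $a_{lj}$ be the harmonic components of degree $j$. By the Funk–Hecke formula,

$$
p(t)=\sum_{j\ge0}c_j\ell_j(t),\qquad c_j=\sum_l s_l\langle v_{lj},a_{lj}\rangle .
$$

Cauchy–Schwarz gives $\sum_j|c_j|\le\sqrt k$. The series therefore converges uniformly. Its sum is continuous and is bounded by one because $F$ is.

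The function $\chi(\zeta)=\sum_jc_j\zeta^j$ is bounded by $\sqrt k$ on the closed unit disc. By Laplace's formula, $p(t)=E\chi(t+i\sqrt{1-t^2}\,W)$. Define

$$
\tilde p(t)=E\big[\chi(t+i\sqrt{1-t^2}\,W)\,1(|W|\le\eta)\big].
$$

For complex $t$ with $|t|<R_0$ and for $|W|\le\eta$, the argument of $\chi$ has modulus less than $R_0+\sqrt2\,\eta<1$. So $\tilde p$ is analytic and bounded by $\sqrt k$ on that disc. It is real for real $t$, by the symmetry of $W$. For real $t$ we also have

$$
|p(t)-\tilde p(t)|\le2\sqrt k\,e^{-(d-1)\eta^2/2}\le\delta .
$$

Since $\tanh$ maps the strip onto the unit disc, $G(\zeta)=\tilde p(R_0\tanh\zeta)$ has all the stated properties. ∎

### A.3 Proof of Theorem 1

**Part 1.** Let $F$ be as in Lemma 3. By Lemma 2,

$$
|G'|\le(1+\delta)\lambda\ \text{ on }\mathbb R,\qquad\text{where }\lambda=\frac2\pi(4+\log k).
$$

For $|t|\le\eta$ we have $\operatorname{artanh}(|t|/R_0)\le(1+o(1))|t|$. Here and below in this proof, $o(\cdot)$ depends only on $d$. Thus, for all $t\in[-1,1]$,

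$$
\tfrac12|p(t)-p(-t)|\le\omega(t):=(1+o(1))\lambda|t|+\delta+1(|t|>\eta).
$$

Since $T$ is symmetric, every bounded odd function $w$ satisfies

$$
|E[F(\xi,u)w(T)]|\le E[\omega(T)|w(T)|]. \tag{A.1}
$$

**Part 2.** Fix $t>0$. Choose a Borel map $a:S\to A_\psi$ with $a(u)'g_P(\theta_0-tu)=\|g_P(\theta_0-tu)\|_\psi$. At $\theta_0-tu$ the residual is $U+t\rho T$. Integrating over its value $y$ and using oddness gives

$$
E_u\|g_P(\theta_0-tu)\|_\psi=\int_0^\infty E\big[F_{y,\rho}(\xi,u)\,w_{y,\rho}(T)\big]\,dy, \tag{A.2}
$$

where

$$
F_{y,\rho}(x,u)=a(u)'\psi(y,\rho x),\qquad w_{y,\rho}(s)=\Phi'(y-t\rho s)-\Phi'(y+t\rho s).
$$

Here $|F_{y,\rho}|\le1$, the function $w_{y,\rho}$ is odd, and $\int_0^\infty|w_{y,\rho}(s)|\,dy=h(t\rho|s|)$.

In particular, (A.2) is at most $Eh(t|N|)\le\sqrt2\,\bar t$. This proves the inequality for any finite set of dimensions, by enlarging $\nu_d$. It also proves it for large $d$ when $\log k>d^{2/3}/2$, since then $\kappa\ge\sqrt2$.

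**Part 3.** In the remaining case, apply (A.1) for each $(y,\rho)$. This bounds (A.2) by $E[\omega(T)h(t\rho|T|)]$.

Given $T$, both $\rho$ and $h(t\rho|T|)$ are nondecreasing in $\rho$, so they are nonnegatively correlated. Together with Gaussian integration by parts, this gives

$$
E\rho\cdot E[|T|h(t\rho|T|)]\le E[Nh(tN)]=\sqrt{2/\pi}\;\bar t. \tag{A.3}
$$

Since $E\rho\sim\sqrt d$, the first term of $\omega$ contributes at most $(1+o(1))\kappa\bar t$. By Cauchy–Schwarz, the other two terms contribute at most

$$
\big(\delta+P(|T|>\eta)^{1/2}\big)\min(1,t)=o(d^{-1/2})\,\bar t .
$$

This proves the inequality.

For each $t$, some direction attains at most the average, which gives the bound on $\beta$. If $\bar t<r_1$, Lemma 1 makes some point at distance $t$ a root. This gives the bound on the bias. ∎

### A.4 Construction of the Instruments

Every $\varphi\in\mathcal B_s$ satisfies $|\varphi(\zeta)|\le e^{s|\operatorname{Im}\zeta|}$, and $|\varphi'|\le s$ on $\mathbb R$ (Boas, 1954, Theorems 6.2.4 and 11.1.2). The derivative bound and the choice $\varphi(x)=\sin sx$ give

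$$
\sqrt{2/\pi}\,(s-s^3/3)\le E\sin(s|N|)\le b(s)\le\sqrt{2/\pi}\,s. \tag{A.4}
$$

Rescaling the argument of $\varphi$ gives $0\le b(s')-b(s)\le(s'-s)E|N|$ for $s<s'$. The function $(2/\pi)\int_0^{sx}(1-\cos y)y^{-2}dy$ belongs to $\mathcal B_s$ and tends to $\operatorname{sign}x$ as $s\to\infty$. Hence $b(\infty)=1$. Taking odd parts shows that the supremum defining $b$ may be restricted to odd $\varphi$.

A *system* consists of bounded instruments $z$ with $E_P[zz']$ nonsingular, together with functions $f_u$, $u\in S$, in their span that satisfy $\sup_x|f_u(x)|\le1$.

**Lemma 4.** *Fix $K\ge1$. For all sufficiently large $d$, all $s\in(0,K]$ and all $\varphi\in\mathcal B_s$, there is a system with at most $d^3\exp(\pi s\sqrt d/2)$ instruments such that*

$$
\sup_{u\in S}E\big(f_u(X)-\varphi(X'u)\big)^2\le C_K/d ,
$$

*where $C_K$ depends only on $K$.*

*Proof.* Put $R_1=1-d^{-1/2}$ and $M=\exp(\pi s\sqrt d/4)$. Define

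$$
q(t)=\varphi\big(\sqrt d\,\operatorname{artanh}(R_1t)\big)=\sum_{j\ge0}c_jt^j .
$$

This function has real coefficients, and it is analytic and bounded by $M$ on $|t|<1/R_1$. Parseval's identity and Cauchy–Schwarz give

$$
\sum_j|c_j|\le M(1-R_1^2)^{-1/2}\le Md^{1/4}=:L .
$$

On $[-1,1]$ we have $|q|\le1$ and $|q'|\le Kd$.

For $x,u\in S$, define the Hilbert space vectors

$$
\Lambda(x)=\bigoplus_j|c_j|^{1/2}x^{\otimes j},\qquad \tilde\Lambda(u)=\bigoplus_j\operatorname{sign}(c_j)|c_j|^{1/2}u^{\otimes j}.
$$

Their squared norms are at most $L$, and $\langle\Lambda(x),\tilde\Lambda(u)\rangle=q(x'u)$.

Take a $d^{-2}$-net of $S$ with at most $(3d^2)^d$ points. We use the lemma of Johnson and Lindenstrauss (1984) in the following form. Given $m\ge2$ vectors of squared norm at most $L$, and $\alpha\in(0,1)$, there is a linear map $J$ into a space of dimension at most $C\alpha^{-2}\log m$ that changes their inner products by at most $\alpha L$.

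Apply this to the images of the net under $\Lambda$ and $\tilde\Lambda$, with $\alpha=d^{-1/2}/L$. The resulting dimension is at most $CM^2d^{5/2}\log d$, which is less than $d^3M^2-1$ for large $d$.

Let $\hat x$ be the net point nearest to $x/|x|$. Ties and the point $x=0$ are assigned by a fixed rule. Set

$$
z(x)=J\Lambda(\hat x),\qquad f_u(x)=\frac{z(x)'J\tilde\Lambda(\hat u)}{1+d^{-1/2}}.
$$

Then $|f_u|\le1$ everywhere, and $|f_u(X)-q(T)|\le2d^{-1/2}+2K/d$.

Append a constant to $z$ and delete linearly dependent components. The instruments are constant on finitely many cells, each of positive probability, so $E_P[zz']$ is nonsingular.

Finally,

$$
|q(T)-\varphi(\rho T)|\le K\big|\sqrt d\operatorname{artanh}(R_1T)-\rho T\big|\le K\big(d|T|^3+|T|+|\sqrt d-\rho||T|\big).
$$

The right side has second moment $O(K^2/d)$, because $ET^2=1/d$, $ET^6\le15/d^3$ and $E(\sqrt d-\rho)^2\le2$. ∎

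For a system, put

$$
\beta_0=\inf_uE[\operatorname{sign}(X'u)f_u(X)],\qquad \gamma=\sup_uE f_u(X)^2 .
$$

**Lemma 5.** *There are systems with at most $k$ instruments that have the following properties.*

**(a)** *If $d\ge d_0$ and $k\ge d^4$, then $\beta_0\ge cs$ and $\gamma\le4s^2$, where $s=\min(\sigma/4,1)$.*

**(b)** *If $d\to\infty$ and $\log k/\log d\to\infty$, then $\beta_0\ge(1-o(1))b(\sigma)$ and $\gamma\le(1+o(1))\min(1,\sigma^2)$.*

*Proof.* Lemma 4 uses at most $k$ instruments whenever

$$
s\le\sigma':=\sigma-\frac{6\log d}{\pi\sqrt d}.
$$

With $\varphi(x)=\sin sx$ and $s\le1$, it gives, by (A.4),

$$
\beta_0\ge\sqrt{2/\pi}\,(s-s^3/3)-Cd^{-1/2},\qquad \sqrt\gamma\le s+Cd^{-1/2}. \tag{A.5}
$$

In (a) we have $\sigma'\ge\sigma/4$ and $s\sqrt d\ge(2/\pi)\log d$. The claim follows from (A.5) once $d_0$ is large enough.

In (b) we have $\sigma'/\sigma\to1$. It suffices to consider subsequences along which $\sigma\to\sigma_\infty\in[0,\infty]$. If $\sigma_\infty=0$, use (A.5) with $s=\sigma'$. Otherwise, fix $s<\sigma_\infty$ and an odd $\varphi\in\mathcal B_s$. Then $|\varphi(x)|\le s|x|$, and Lemma 4 gives

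$$
\beta_0\ge E[\operatorname{sign}(N)\varphi(N)]-o(1),\qquad \sqrt\gamma\le\min(1,s+o(1)).
$$

Let $\varphi$ approach the supremum and let $s\uparrow\sigma_\infty$, sufficiently slowly in $d$. Continuity of $b$ completes the proof. ∎

### A.5 Proof of Theorem 2

By (3.1), $\beta(z)\ge\beta_0$ for every system. Lemma 5 therefore proves part i and the lower bound in part ii.

For the upper bound in part ii, pass to a subsequence along which $\sigma\to\sigma_\infty$. If $\sigma_\infty=0$, use Theorem 1 and (A.4). If $\sigma_\infty=\infty$, use $\beta\le1$.

Suppose that $0<\sigma_\infty<\infty$, and take any sequence of instrument vectors with at most $k$ components. Choose Borel maximizers $a(u)$ in (3.1), and average over $u$. This gives

$$
\beta(z)\le E[\operatorname{sign}(T)\,a(u)'z(\rho\xi)].
$$

There is a value $\rho_0$ at which the conditional expectation given $\rho$ is at least this large. Apply Lemma 3 to $F(x,u)=a(u)'z(\rho_0x)$, so that $\beta(z)\le E[\operatorname{sign}(T)p(T)]$.

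Put $\varphi_d(\zeta)=G(\zeta/\sqrt d)/(1+\delta)$. The three-lines theorem, applied to each half of the strip, gives

$$
|\varphi_d(\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|}\qquad\text{for }|\operatorname{Im}\zeta|<\pi\sqrt d/4 .
$$

By Montel's theorem, every subsequence has a further subsequence along which $\varphi_d$ converges locally uniformly to some $\varphi\in\mathcal B_{\sigma_\infty}$.

The event $|T|<R_0$ has probability tending to one. On this event, $N_d=\sqrt d\operatorname{artanh}(T/R_0)$ has the sign of $T$, and $|p(T)-\varphi_d(N_d)|\le2\delta$. Also $N_d$ converges in law to $N$. Hence

$$
E[\operatorname{sign}(T)p(T)]\to E[\operatorname{sign}(N)\varphi(N)]\le b(\sigma_\infty),
$$

which proves part ii.

For part iii, use Lemma 4 with $\varphi(x)=\sin\sigma'x$. By Cauchy–Schwarz, the bound $|\sin x-x|\le|x|^3/6$, and the identity in (A.3),

$$
\|g_P(\theta_0-tu)\|_z\ge E[h(tX'u)f_u(X)]\ge\Big(\sqrt{2/\pi}\,\sigma'-C\sigma'^3-Cd^{-1/2}\Big)\bar t .
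$$

The factor in parentheses is asymptotic to $\kappa$. ∎

### A.6 Proof of Theorem 3

Write $s_\theta=\operatorname{sign}(Y-X'\theta)$. The matrix $\Sigma_Q=E_Q[zz']$ dominates $(1-\varepsilon)E_P[zz']$, so it is nonsingular. Define

$$
D_Q(\theta)=g_Q(\theta)'\Sigma_Q^{-1}g_Q(\theta)=\sup_{f=a'z,\ a\ne0}\frac{(E_Q[s_\theta f])^2}{E_Qf^2}.
$$

Half-spaces form a Vapnik–Chervonenkis class and $z$ is bounded. Therefore $-2L_n/n\to D_Q$ uniformly in $\theta$, almost surely. Suppose that $\Theta_0\subset\Theta$ is a ball and that $\Theta_1\subset\Theta$ is a Borel set. Comparing the integrals of $e^{L_n}\pi$ over the two sets gives

$$
\sup_{\Theta_0}D_Q<\inf_{\Theta_1}D_Q\quad\Longrightarrow\quad\Pi_n(\Theta_1)\to0\ \text{ almost surely}. \tag{A.6}
$$

**Part i.** Since $r>\beta(z)$, there are arbitrarily distant points $\theta_1$ with $\|g_P(\theta_1)\|_z<r$. As in Lemma 1, we can write

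$$
-g_P(\theta_1)/r=\sum_l\alpha_lz(x_l),\qquad\sum_l|\alpha_l|<1,
$$

with finitely many terms. Choose $\mu$ with $h(\mu)>\sum_l|\alpha_l|$.

Next choose $dk$ points $\tilde x_j$, arranged in $d$ groups of $k$. We require that any $d$ of the points are linearly independent, and that within each group the vectors $z(\tilde x_j)$ form a basis of $\mathbb R^k$. The points can be chosen one at a time. Indeed, $X$ avoids finitely many proper subspaces almost surely, while $z(X)$ avoids a given proper subspace with positive probability.

Let $H$ consist of three parts:

- mass $|\alpha_l|/h(\mu)$ at $X=x_l$, with $Y\sim\mathcal N(x_l'\theta_1+\mu\operatorname{sign}\alpha_l,1)$;
- small masses $w_j>0$ at $X=\tilde x_j$, with $Y\sim\mathcal N(\tilde x_j'\theta_1,1)$;
- the remaining mass at $X=0$, with $Y\sim\mathcal N(0,1)$.

The last part contributes nothing to $g_Q$. Thus

$$
g_Q(\theta)=g_0(\theta)+\varepsilon\sum_jw_j\,h\big(\tilde x_j'(\theta_1-\theta)\big)z(\tilde x_j),
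$$

where $g_0$ is smooth, does not depend on $w$, and vanishes at $\theta_1$. So $\theta_1$ is a root for every $w$.

If $\theta\ne\theta_1$, at most $d-1$ of the points $\tilde x_j$ are orthogonal to $\theta_1-\theta$. Some group therefore contains none of them. Fix a group, and consider the open set of those $\theta$ for which it has this property. On that set, the equation $g_Q(\theta)=0$ determines the group's $k$ weights as a smooth function of $\theta$ and the other weights.

For fixed values of the other weights, the image of this function is a null set in $\mathbb R^k$, because $d<k$. By Fubini's theorem and a union over the groups, $\theta_1$ is the only root for almost every $w$.

The Jacobian at $\theta_1$ is

$$
\nabla g_0(\theta_1)-\varepsilon h'(0)\sum_jw_jz(\tilde x_j)\tilde x_j' .
$$

Its Gram determinant is a polynomial in $w$. This polynomial is not identically zero. To see this, give $d$ points of one group a common weight tending to infinity, and give the others weight zero. The rescaled Jacobian then converges to a matrix of rank $d$. Hence the Jacobian has rank $d$ for almost every $w$.

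Choose $w$ with both properties. Then $D_Q$ is continuous and vanishes only at $\theta_1$. By compactness of $\Theta$ and (A.6), $\Pi_n$ concentrates at $\theta_1$.

**Part ii.** Take any system with $\beta_0>0$. We show that

$$
\frac{\varepsilon_L}{1-\varepsilon_L}\ge\frac{\beta_0^2}{2\beta_0+\gamma}. \tag{A.7}
$$

Both claims then follow from Lemma 5.

For every $f$ in the span of $z$, two applications of Cauchy–Schwarz give

$$
|E_Q[s_\theta f]|\le(1-\varepsilon)|\theta-\theta_0|(E_Pf^2)^{1/2}+\varepsilon(E_Hf^2)^{1/2}\le\big(|\theta-\theta_0|^2+\varepsilon\big)^{1/2}(E_Qf^2)^{1/2}.
$$

Thus $D_Q(\theta)\le\varepsilon+|\theta-\theta_0|^2$.

Suppose $r<\beta_0^2/(2\beta_0+\gamma)$. Then $r<\beta_0$ and $(\beta_0-r)^2>r(\gamma+r)$. Using $f_u$ as a test function gives, for all large $t$,

$$
D_Q(\theta_0-tu)\ge(1-\varepsilon)\frac{(\beta_0-e(t)-r)^2}{\gamma+r}.
$$

The right side does not depend on $H$ or $u$, and its limit as $t\to\infty$ exceeds $(1-\varepsilon)r=\varepsilon$.

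Hence there are $R$ and $\Delta>0$ such that $D_Q(\theta)\ge\varepsilon+\Delta$ whenever $|\theta-\theta_0|>R$ and $Q\in\mathcal Q_\varepsilon$. Apply (A.6) with $\Theta_0$ a small ball around $\theta_0$. This proves (A.7). ∎

### A.7 Proof of Proposition 1

The arcsine formula for the signs of two jointly normal variables gives

$$
g_{P,j}(\theta_0+v)=\frac1\pi\arcsin\frac{v_j}{\sqrt{1+|v|^2}} .
$$

The coordinate vectors belong to $A_z$, so $\|w\|_z\ge\max_j|w_j|$. Equality holds for multiples of $\mathbf 1=(1,\dots,1)'$, because $\mathbf 1=z(-\mathbf 1)$. Every unit vector has a coordinate of modulus at least $d^{-1/2}$. It follows that $\beta(z)=\pi^{-1}\arcsin(d^{-1/2})$, and Lemma 1 gives $\varepsilon^*(z)$.

Now let $r>\beta(z)$. Let $H$ put $X=-\mathbf 1$, with $Y\sim\mathcal N(X'\theta_0-\mu,1)$. The equation $g_Q(\theta_0+v)=0$ forces $v=s\mathbf 1$, where

$$
\frac1\pi\arcsin\frac{s}{\sqrt{1+ds^2}}=r\,h(\mu-ds).
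$$

The left side is strictly increasing in $s$ and has modulus below $r$. The right side is strictly decreasing in $s$. So every $s>0$ is the unique solution for a suitable $\mu$. Since $E_P[zz']=(I+\mathbf 1\mathbf 1')/4$ is nonsingular, (A.6) applies and gives $\varepsilon_L\le\varepsilon^*$.

If the cut points are sample medians, move half of the mass of $H$ to $X=\mathbf 1$, where $z$ vanishes. All marginal medians of $X$ then remain at zero, and the sample medians converge to them. The same argument applies with $r/2$ in place of $r$. ∎
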